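# SHARP THRESHOLDS AND THE OPTIMAL DIVERGENCE FOR HISTOGRAM REGISTRATION OF I.I.D. IMAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Images are often registered by maximizing a divergence computed from their joint histogram, but theory has said little about which divergence to use when the histogram has many cells. We answer this question for an $n$-pixel template translated over a scene of i.i.d. pixels, with $K\to\infty$ equiprobable bins per image and an unknown joint law whose density ratio is bounded. For $K=o(n/\sqrt{\log n})$ we find the sharp threshold on the logarithm of the number of translations that can be searched, uniformly over joint laws whose density ratio has a given limiting distribution. A parameter-free correction of mutual information attains this threshold. When $n/K^2$ tends to a positive constant, we also derive the exact threshold of every $f$-divergence criterion of polynomial growth that uses the known marginals, and we identify the optimal one. In that regime Shannon mutual information is never optimal and can lose an arbitrarily large factor. Rényi orders above one have threshold zero. An order $\alpha<1$ is optimal exactly when the log density ratio has a tilted one-sided $\alpha$-stable law.

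***Index Terms*—** image registration, performance characterization, choice of divergence, sparse histograms, universal decoding

## 1. INTRODUCTION

Divergence maximization is a standard way to align images from different modalities. Shannon mutual information (MI) is the usual criterion [2], but others have been advocated. Hero et al. [3] argued for the Rényi order $1/2$ when the densities are hard to discriminate. Pluim et al. [4] found experimentally that some $f$-informations can be more accurate than MI.

Sricharan, Raich and Hero [1] derived the bias, variance and limiting distribution of a kNN plug-in estimator of MI, as a basis for predicting registration performance. They listed the Rényi order among the parameters that such predictions should tune, and they noted that histograms become inadequate for high dimensional features. Divergence estimation is now well understood [5, 6]. However, the error of an estimate at one alignment does not tell us whether the true alignment beats all the false ones, and so it does not tell us which divergence to maximize.

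For a fixed number of bins the answer is known. The maximum MI decoder is universally optimal in channel coding [7], and Raman and Varshney [8] proved the corresponding result for registration. These arguments require the number of cells to be negligible relative to the number of pixels. This fails for small templates, fine quantization or high dimensional features.

For sparse histograms, the closest work concerns a single goodness-of-fit test. Holst [9] and Quine and Robinson [10] compared the efficiencies of the classical statistics, and [10] showed that large deviations penalize the chi-square statistic. Huang and Meyn [11] found optimal error exponents for total variation alternatives when there are far more cells than samples. The constant in our sparse limit appears in their false alarm exponent. Gupta and Price [12] obtained sharp constants for uniformity testing, and Diakonikolas et al. [13] determined the sample complexity of high confidence independence testing up to constant factors. To our knowledge, neither the sharp registration threshold nor the optimal divergence was known for sparse histograms.

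We determine both for histogram criteria, in a model with i.i.d. pixels, equiprobable bins and a bounded density ratio. The threshold is a divergence between a mixed Poisson law and a Poisson law, and one formula covers every $K\to\infty$ with $K=o(n/\sqrt{\log n})$. It is attained by a criterion that subtracts from MI the entropy of the cell counts themselves. When the number of pixels per cell has a finite positive limit, there is always a range of search sizes in which this criterion succeeds with probability tending to one, while the usual plug-in MI succeeds with probability tending to zero.

Section 2 introduces the model and the criteria. Section 3 states their thresholds, and Section 4 uses these to optimize the divergence. Proofs are given in Section 5 and conclusions in Section 6. Logarithms are natural, $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence, and $\psi(x)=x\log x-x+1$.

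## 2. HISTOGRAM REGISTRATION CRITERIA

### 2.1. Image model

Let $W\subset\mathbb Z^d$ be a set of $n$ template sites and $\Theta\subset\mathbb Z^d$ a set of $L$ translations. The features of each image, which may be vectors, are quantized into $K$ equiprobable bins. Let $P$ be a law with uniform marginals on the $m=K^2$ cells $c=(x,y)$, and let $r=mP$ be its density ratio.

The scene $(Y_s)_{s\in\mathbb Z^d}$ is i.i.d. uniform on $\{1,\dots,K\}$. Given the scene, the template pixels $X_i$, $i\in W$, are independent with

$$\Pr(X_i=x\mid Y)=r(x,Y_{\theta_0+i})/K .$$

Both $P$ and $\theta_0\in\Theta$ are unknown. We call $\theta+W$ the window of $\theta$.

Throughout, $n\to\infty$, $K\to\infty$, and the number of pixels per cell satisfies

$$\lambda_n=n/m\to\lambda\in[0,\infty].$$

Fix a law $\nu\ne\delta_1$ on $[0,\infty)$ with bounded support and mean one. A sequence $P=P_n$ is *$\nu$-admissible* if $r\le B$ for some constant $B$ and the empirical distribution of the $m$ values of $r$ converges weakly to $\nu$. Section 5.3 shows that such sequences exist for every such $\nu$. Put

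$$I=\int r\log r\,d\nu,\qquad \rho=\int r^2\,d\nu>1 .$$

Then $I$ is the limiting MI and $\rho-1$ is the limiting chi-square information. A rule $\hat\theta$ *succeeds* if $\Pr(\hat\theta=\theta_0)\to1$, and *fails* if this probability tends to zero.

### 2.2. Criteria

The *table* of $\theta$ consists of the counts $N_c=\#\{i:(X_i,Y_{\theta+i})=c\}$. For a convex function $\varphi:[0,\infty)\to\mathbb R$, the divergence criterion maximizes

$$S_\varphi(\theta)=\frac1m\sum_c\varphi(N_c/\lambda_n). \tag{1}$$

The Rényi criterion of order $\alpha>0$ corresponds to $\varphi(x)=x^\alpha/(\alpha-1)$, and the Shannon criterion ($\alpha=1$) to $\varphi(x)=x\log x$.

Equation (1) uses the known marginals. The version with empirical marginals is

$$\tilde S_\varphi(\theta)=\sum_{c:\,e_c>0}\frac{e_c}{n}\,\varphi(N_c/e_c),$$

where $e_c$ is the product of the row sum and column sum through $c$, divided by $n$.

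The *fingerprint* $F$ of a table is the empirical distribution of its counts, $F(k)=\#\{c:N_c=k\}/m$. Let $\pi_\ell$ be the Poisson law of mean $\ell$. The *fingerprint criterion* maximizes

$$S_*(\theta)=D(F\|\pi_{\lambda_n})=\frac1m\sum_c\log N_c!-H(F)+\lambda_n-\lambda_n\log\lambda_n, \tag{2}$$

where $H$ is entropy. The first term is the Shannon criterion with $\log N_c!$ in place of $N_c\log N_c$, up to an affine rescaling. The term $-H(F)$ is not additive over cells. There is no tuning parameter.

## 3. GLOBAL PERFORMANCE OF THE CRITERIA

### 3.1. Optimal threshold

Define

$$\mu_\ell=\int\pi_{\ell r}\,\nu(dr),\qquad C(\ell)=\frac{D(\mu_\ell\|\pi_\ell)}{\ell},\qquad T_n=n\,C(\lambda_n). \tag{3}$$

**Theorem 3.1.** *Suppose $K=o(n/\sqrt{\log n})$, and fix $\varepsilon\in(0,1)$.*

*(a) If $\log L\le(1-\varepsilon)T_n$, the fingerprint criterion succeeds for every $\nu$-admissible sequence and every choice of $\theta_0$.*

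*(b) If $\log L\ge(1+\varepsilon)T_n$, then every rule, even one that knows $\nu$, fails for some $\nu$-admissible sequence and some choice of $\theta_0$.*

*Moreover, $T_n\sim nI$ if $\lambda=\infty$, and $T_n\sim\psi(\rho)\,n^2/(2K^2)$ if $\lambda=0$.*

### 3.2. Threshold of a divergence criterion

Now let $0<\lambda<\infty$, and write $\pi=\pi_\lambda$, $\mu=\mu_\lambda$ and $C=C(\lambda)$. In this regime we replace $\lambda_n$ by $\lambda$ in (1). For Rényi and Shannon criteria this does not change the maximizer.

We assume that $\varphi$ has at most polynomial growth and that $g(k)=\varphi(k/\lambda)$ is not affine on the nonnegative integers. (If it is affine, $S_\varphi$ is constant.) With $N$ denoting a generic count, put

$$G(t,s)=t\,\mathbb E_\mu g(N)+s\lambda-\log\mathbb E_\pi e^{tg(N)+sN},\qquad C_\varphi=\frac1\lambda\sup_{t\ge0,\ s\in\mathbb R}G(t,s). \tag{4}$$

This has the form of a mismatched decoding rate [14], with cells in the role of channel uses.

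**Theorem 3.2.** *Let $0<\lambda<\infty$ and $n^{-1}\log L\to R>0$. For every $\nu$-admissible sequence and every choice of $\theta_0$:*

*(a) if $R<C_\varphi$, then $S_\varphi$ succeeds;*

*(b) if $R>C_\varphi$, then both $S_\varphi$ and $\tilde S_\varphi$ fail.*

## 4. OPTIMIZATION OF THE DIVERGENCE

### 4.1. Optimal divergence

With the convention $0^0=1$, let

$$\varphi_\nu(x)=\log\int r^{\lambda x}e^{\lambda(1-r)}\,\nu(dr). \tag{5}$$

This function is convex by Hölder's inequality, and it grows at most linearly.

**Theorem 4.1.** *Let $0<\lambda<\infty$. Then $C_\varphi\le C$. Equality holds if and only if, on the points $k/\lambda$ with $k=0,1,\dots$, the function $\varphi$ is a positive multiple of $\varphi_\nu$ plus an affine function.*

### 4.2. Optimal Rényi order

Write $C_\alpha$ for the threshold (4) of the criterion of order $\alpha$.

**Theorem 4.2.** *Let $0<\lambda<\infty$.*

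*(a) $C_\alpha=0$ for $\alpha>1$.*

*(b) $C_1<C$ for every $\nu$.*

*(c) For $0<\alpha<1$, we have $C_\alpha=C$ if and only if the probability law proportional to $e^{-\lambda r}\nu(dr)$ is the law of $\kappa e^{-\xi}$. Here $\kappa>0$, and $\xi$ is a positive stable variable with $\mathbb Ee^{-z\xi}=e^{-tz^\alpha}$ for some $t>0$. Such a $\nu$ exists for every $\lambda$ and $\alpha$, and for it every other order is strictly worse.*

*In particular, no single $\varphi$ attains $C$ for all $\nu$.*

**Theorem 4.3.** *Fix $\nu$ and $\alpha\in(0,1)$.*

*(a) As $\lambda\to\infty$, we have $C\to I$, $C_1\to I$ and $C_\alpha\to I_\alpha:=(\alpha-1)^{-1}\log\int r^\alpha d\nu$.*

*(b) As $\lambda\to0$, we have $C_\alpha/C\to1$, whereas*

$$\frac{C_1}{C}\to\begin{cases}1,&\rho\le4,\\[4pt] \dfrac{\rho\log4-3}{\rho\log\rho-\rho+1},&\rho>4.\end{cases} \tag{6}$$

*(c) If $\lambda_n\to0$, then Theorem 3.1(a) also holds for the Rényi criterion of order $\alpha$.*

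### 4.3. Discussion

1. **Cost of an unknown modality.** Draw $r$ from $\nu$ and then $N$ from $\pi_{\lambda r}$. The compensation identity for relative entropy gives $C=I-I(r;N)/\lambda$, where $I(r;N)$ is the MI of this pair. The loss relative to $I$ is the information that a count carries about the probability of its own cell, per pixel.

2. **Choice of order.** The best order depends on the number of pixels per cell. We have $I_\alpha<I$ unless $r$ takes only one nonzero value, so apart from that case Shannon MI beats a given order $\alpha<1$ for large $\lambda$. If $\rho>4$, the ranking is reversed for small $\lambda$. The limit (6) is about $0.65$ at $\rho=16$ and $0.30$ at $\rho=256$, and it tends to zero as $\rho\to\infty$.

3. **Why MI loses.** A false window can collect a large score from a few crowded cells. For the Shannon criterion, the reward $k\log k$ of a crowded cell has the same order as minus its log probability. For orders above one the reward is far larger. The optimal function (5) grows only linearly.

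4. **Scope.** Theorem 3.1(b) is a worst-case statement. A rule that knows more about $P$, for example that it is smooth, may exceed $T_n$. Theorem 3.2 holds for each individual sequence, but its success half is proved only for known marginals. We do not treat dependent pixels, subpixel accuracy or kNN criteria.

## 5. PROOFS

The large deviations of occupancy counts are studied in [15]. Counting fingerprints by integer partitions is taken from [16], and the second moment calculation over cycles is familiar from correlation detection [17].

Let $Q$ be the law of the table of $n$ i.i.d. uniform cells. It is also the law of $m$ i.i.d. Poisson counts, with any common mean, conditioned to have sum $n$. When the mean is $\lambda_n$, this condition has probability at least $1/(e\sqrt n)$. We put $U=n^2/(2m)$, and we repeatedly use

$$D(q\|\pi_\ell)=\sum_k\pi_\ell(k)\,\psi\big(q(k)/\pi_\ell(k)\big), \tag{7}$$

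in which every term is nonnegative.

### 5.1. Preliminary lemmas

**Lemma 5.1.** *Every law $q$ on the nonnegative integers with mean $\ell$ satisfies*

$$D(q\|\pi_\ell)\ge\ell\,\mathbb E_q\psi(N/\ell)-1-\log(1+\ell). \tag{8}$$

*The function $C$ is positive and continuous, with $C(\ell)\le I$. It satisfies $C(\ell)\to I$ as $\ell\to\infty$, and $C(\ell)=\ell\psi(\rho)/2+O(\ell^2)$ as $\ell\to0$.*

*Proof.* Since $k!\ge(k/e)^k$, we have $-\log\pi_\ell(k)\ge\ell\psi(k/\ell)$. The geometric law maximizes entropy for a given mean, so $H(q)\le1+\log(1+\ell)$. This proves (8).

Convexity gives $D(\mu_\ell\|\pi_\ell)\le\int D(\pi_{\ell r}\|\pi_\ell)\,d\nu=\ell I$. Jensen's inequality gives $\mathbb E_{\mu_\ell}\psi(N/\ell)\ge I$. Together with (8), these yield the limit at infinity. The variance of $\mu_\ell$ exceeds $\ell$, so $C(\ell)>0$.

Finally, let

$$w(k)=\frac{\mu_\ell(k)}{\pi_\ell(k)}=\int r^ke^{\ell(1-r)}d\nu,\qquad\text{so that}\quad e^{-\ell B}\le w(k)\le e^\ell B^k. \tag{9}$$

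Continuity follows from (7) by dominated convergence. As $\ell\to0$, we have $w(0)=1+O(\ell^2)$, $w(1)=1+O(\ell)$ and $w(2)=\rho+O(\ell)$. Hence the term $k=2$ of (7) is $\ell^2\psi(\rho)/2+O(\ell^3)$, and the other terms total $O(\ell^3)$. ∎

This proves the last assertion of Theorem 3.1.

**Lemma 5.2.** *Let $F$ be the fingerprint at $\theta_0$.*

*(i) If $0<\lambda<\infty$, then $\mathbb E_Fh\to\mathbb E_\mu h$ in probability for every $h$ of polynomial growth.*

*(ii) If $\lambda=0$ and $U\to\infty$, then $mF(2)/U\to\rho$ in probability.*

*Proof.* The pairs at $\theta_0$ are i.i.d. with law $P$.

(i) For falling factorials and $c\ne c'$,

$$\mathbb E(N_c)_j=(n)_jP(c)^j,\qquad \mathbb E(N_c)_j(N_{c'})_j=(n)_{2j}P(c)^jP(c')^j .$$

The moments of $N_c$ are bounded uniformly in $c$ and $n$. Thus $m^{-1}\sum_c(N_c)_j\to\lambda^j\int r^jd\nu$ in $L^2$. These limits are the factorial moments of $\mu$, which is determined by its moments. The claim follows by the method of moments, applied along almost surely convergent subsequences.

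(ii) The number $V$ of pairs of pixels that share a cell has mean $(\rho+o(1))U$. Its variance is at most $\mathbb EV+n^3\sum_cP(c)^3=O(U)$. The expected number of triples that share a cell is $O(U\lambda_n)=o(U)$. Finally, $V-mF(2)$ lies between zero and three times the number of such triples. ∎

The next lemma handles all false translations, including those whose windows overlap the true one.

**Lemma 5.3.** *Let $S$ be a function of the table. Suppose that $\Pr(S(\theta_0)>s_n)\to1$ and $Q(S>s_n)\le e^{-\gamma_n}$, where $\gamma_n-\log L\to\infty$ and $\gamma_n/\log n\to\infty$. Then the maximizer of $S$ succeeds.*

*Proof.* A window disjoint from the true one has a table with law $Q$. So the probability that some such window scores above $s_n$ is at most $Le^{-\gamma_n}\to0$. At most $n^2$ windows meet the true one. It therefore suffices to prove that, for every $\theta\ne\theta_0$ and every set $\mathcal A$ of tables,

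$$\Pr(\text{table of }\theta\in\mathcal A)\le(en)^{B/2}\,Q(\mathcal A)^{1/2}. \tag{10}$$

Put $v=\theta-\theta_0$. The pairs $(x_i,y_i)=(X_i,Y_{\theta+i})$, $i\in W$, have density

$$\Lambda=\prod_{i:\ i,\,i+v\in W}r(x_{i+v},y_i)$$

with respect to the uniform law, whose expectation we denote by $\mathbb E_0$. The table is invariant under permutations $\sigma$ of the pairs. We may therefore replace $\Lambda$ by its average $\bar\Lambda$ over $\sigma$. By Cauchy–Schwarz, (10) follows once we show that

$$\mathbb E_0\bar\Lambda^2=\frac1{n!}\sum_\sigma\mathbb E_0[\Lambda\cdot(\Lambda\circ\sigma)]\le(en)^B .$$

Each of $\Lambda$ and $\Lambda\circ\sigma$ is a product of $r$ over a partial matching of the $y$ coordinates to the $x$ coordinates. The union of the two matchings consists of paths and cycles, where a doubled edge counts as a cycle. All row and column means of $r$ equal one, so a path integrates to one. A cycle integrates to at most $B$, since bounding one factor by $B$ leaves a path.

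The partial map $i\mapsto i+v$ has no cycles, so it extends to an $n$-cycle $\omega$ of $W$. The second matching then extends to a conjugate $\omega'$ of $\omega$, which is uniform over all $n$-cycles when $\sigma$ is uniform. The number of cycles in the union is at most the number of cycles of $\omega^{-1}\omega'$. The law of $\omega'$ is at most $n$ times the uniform law on permutations. Using the generating function for the number of cycles of a uniform permutation, we obtain

$$\mathbb E_0\bar\Lambda^2\le n\,\frac{B(B+1)\cdots(B+n-1)}{n!}\le n(en)^{B-1}\le(en)^B.\qquad∎$$

### 5.2. Proof of Theorem 3.1(a)

Let $u=\min(n,n^2/m)$. By Lemma 5.1, $T_n$ is of exact order $u$. By hypothesis, $u/\log n\to\infty$.

*The true translation.* We claim that $mS_*(\theta_0)\ge(1-o_P(1))T_n$.

- If $\lambda=0$, keep only the term $k=2$ in (7). Since $m\pi_{\lambda_n}(2)\sim U$, Lemma 5.2(ii) gives the claim.
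- If $0<\lambda<\infty$, keep the terms $k\le M$, apply Lemma 5.2(i), and let $M\to\infty$.
- If $\lambda=\infty$, (8) gives $mS_*\ge n\,\mathbb E_F\psi(N/\lambda_n)-o(n)$. The expectation is the divergence of the empirical joint law from the uniform law. For any $\delta\in(0,1)$, it is therefore at least the sample mean of $\log((1-\delta)r+\delta)$. This mean is at least $I+\log(1-\delta)-o_P(1)$. Let $\delta\to0$.

*The null law.* Under $m$ i.i.d. $\pi_{\lambda_n}$ counts, a given fingerprint has probability at most $e^{-mD(F\|\pi_{\lambda_n})}$. Hence

$$Q(F)\le e\sqrt n\,e^{-mS_*}.$$

Let $J$ be $n$ minus the number of occupied cells. Each pixel lands in an occupied cell with conditional probability at most $u/n$. So $J$ is stochastically dominated by a binomial variable of mean $u$, and for a large constant $A$,

$$Q(J\ge Au)\le(e/A)^{Au}\le e^{-T_n}.$$

A fingerprint with $J=j$ is determined by the partition of $j$ into the parts $N_c-1$, taken over cells with $N_c\ge2$. There are at most $e^{3\sqrt j}$ partitions of $j$. Consequently, for $s\le T_n$,

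$$Q(mS_*>s)\le e^{-T_n}+e\sqrt n\,(Au+1)e^{3\sqrt{Au}}e^{-s}\le e^{-s+o(T_n)} .$$

Apply Lemma 5.3 with $s=(1-\varepsilon/2)T_n$. ∎

### 5.3. Proof of Theorem 3.1(b)

*Reduction.* We use the argument of Verdú and Han [18]. Draw $P$ from a prior such that every sequence chosen from the supports is $\nu$-admissible. Let $M_\theta$ be the resulting law of the data when $\theta_0=\theta$. Let $M_\varnothing$ be the law under which all template and scene pixels are independent and uniform. Then

$$\frac{dM_\theta}{dM_\varnothing}=\Lambda_\theta:=\mathbb E_{\rm prior}\prod_cr(c)^{N_c},$$

where the counts are those of $\theta$. For any rule and any $s$,

$$\frac1L\sum_\theta M_\theta(\hat\theta=\theta)\le M_\theta(\log\Lambda_\theta>s)+\frac{e^s}{L}. \tag{11}$$

Indeed, on $\{\log\Lambda_\theta\le s\}$ we have $M_\theta\le e^sM_\varnothing$, and the events $\{\hat\theta=\theta\}$ are disjoint. The first term on the right does not depend on $\theta$.

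It now suffices to find a prior for which

$$\log\Lambda_\theta\le(1+o_P(1))T_n\quad\text{under }M_\theta. \tag{12}$$

Then (11) tends to zero for $s=(1+\varepsilon/2)T_n$. For each $n$ we can choose $(P,\theta_0)$ whose success probability is at most this average.

*A prior on $b\times b$ matrices.* Put $\delta=b^{-1/3}$, and draw the entries $\tilde r(x,y)$ independently from $\nu$. Let $\mathcal E$ be the event that all row and column means are within $\delta$ of one and that the empirical distribution function of the entries is uniformly within $\delta$ of that of $\nu$. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, $\Pr(\mathcal E)\to1$ as $b\to\infty$. Condition on $\mathcal E$.

We correct the marginals by a rank one term, as in [19]. Let $p_x$ be one minus the mean of row $x$ of $(1-2\delta)\tilde r$, and define $p'_y$ likewise for columns. For large $b$ these numbers lie in $[\delta,3\delta]$, and the two families have the same average $\bar p$. Set

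$$r(x,y)=(1-2\delta)\tilde r(x,y)+p_xp'_y/\bar p .$$

All row and column means of $r$ equal one, and $(1-2\delta)\tilde r\le r\le\tilde r+9\delta$. The law $\Pi_b$ of $r$ is invariant under permutations of the rows and of the columns. Any sequence chosen from the supports of $\Pi_K$ is $\nu$-admissible.

*Case $\lambda=\infty$.* Take a point mass on any admissible $P$. Then $\log\Lambda_\theta$ is a sum of $n$ i.i.d. terms with mean $I+o(1)$ and bounded variance. This gives (12).

*Case $0<\lambda<\infty$.* Use $\Pi_K$. On $\mathcal E$ we have $\sum_c\lambda_n(\tilde r(c)-1)\le n\delta$. Therefore

$$\Lambda_\theta\le\frac{e^{n\delta}}{\Pr(\mathcal E)}\prod_c\int(r+9\delta)^{N_c}e^{\lambda_n(1-r)}\,d\nu .$$

For fixed $\eta\in(0,1]$ and large $n$, each factor of the product is at most $e^\eta w_\eta(N_c)$, where

$$w_\eta(k)=\int(r+\eta)^ke^{\lambda(1-r)}d\nu .$$

We have $|\log w_\eta(k)|=O(1+k)$ uniformly in $\eta$. Lemma 5.2(i) holds along every admissible sequence, hence uniformly over the support of the prior. It gives

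$$m^{-1}\log\Lambda_\theta\le\eta+\mathbb E_\mu\log w_\eta(N)+o_P(1).$$

As $\eta\to0$, the deterministic part tends to $D(\mu\|\pi)$. This proves (12).

*Case $\lambda=0$.* Put $b=\lfloor\lambda_n^{-1/5}\rfloor$, so that $b\to\infty$, $b/K\to0$ and $\lambda_nb^4\to0$. Fill the table with $\lfloor K/b\rfloor^2$ independent blocks drawn from $\Pi_b$, and put $r=1$ in the remaining cells. The resulting sequences are admissible.

Every block has probability $b^2/m$, whatever its entries. Given the assignment of pixels to blocks, the blocks are therefore independent under $M_\theta$. Also, $\Lambda_\theta$ is a product of one factor per block.

A block with at most one pixel has factor one. A block with $j\ge3$ pixels has a factor at most $e^{O(j)}$. The expected number of pixels in such blocks is at most $n(\lambda_nb^2)^2/2=o(U)$, so these blocks contribute at most $o_P(U)$ to $\log\Lambda_\theta$.

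Consider a block with two pixels, in cells $c$ and $c'$. Its factor is $\zeta=\mathbb E[r(c)r(c')]$. Let $\rho_b=\mathbb Er(c)^2$, which tends to $\rho$. Permutation invariance and the exact row and column means give the following values.

| Position of $c,c'$ | Fraction of ordered pairs | $\zeta$ |
|---|---|---|
| equal | $1/b^2$ | $\rho_b$ |
| distinct, in one row or column | $2(b-1)/b^2$ | $1-(\rho_b-1)/(b-1)$ |
| otherwise | $(b-1)^2/b^2$ | $1+(\rho_b-1)/(b-1)^2$ |

Under $M_\theta$, the pair $(c,c')$ has density $\zeta$ with respect to the uniform law. So the mean of $\log\zeta$ is the uniform average of $\psi(\zeta)$, which equals $(\psi(\rho_b)+O(1/b))/b^2$. Its second moment is $O(b^{-2})$.

The number of two-pixel blocks is at most the number of pairs of pixels that share a block. The latter has mean at most $b^2U$ and variance at most $b^2U+n^3b^4/m^2=O(b^2U)$. There are thus at most $(1+o_P(1))b^2U$ two-pixel blocks. Conditionally on the assignment, their total contribution has mean at most $(\psi(\rho)+o_P(1))U$ and variance $O_P(U)$. Chebyshev's inequality gives (12). ∎

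### 5.4. Proof of Theorem 3.2

Put $\tau=\mathbb E_\mu g$. For any law $q$ with mean $\lambda$ under which $g$ is integrable, the variational inequality for relative entropy gives

$$G(t,s)\le t(\tau-\mathbb E_qg)+D(q\|\pi). \tag{13}$$

**Lemma 5.4.** *The supremum in (4) is attained. Moreover, $\lambda C_\varphi$ is the infimum of $D(q\|\pi)$ over laws $q$ that have mean $\lambda$, satisfy $\mathbb E_qg>\tau$, and have support $\{0,\dots,M\}$ for some $M$.*

*Proof.* By (13), the infimum is at least $\lambda C_\varphi$.

The law $\mu$ has full support and $g$ is not affine. So $(\lambda,\tau)$ is interior to the convex hull of the points $(k,g(k))$, and hence to the hull of those with $k\le M$ for all large $M$. Define $G_M$ as $G$ with the sum over $k$ in the last term restricted to $k\le M$. Then $G_M\to-\infty$ at infinity, so $G_M$ has a maximizer $(t_M,s_M)$ in the half plane $t\ge0$.

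Let $q_M(k)\propto\pi(k)e^{t_Mg(k)+s_Mk}$ for $k\le M$. The first order conditions say that $q_M$ has mean $\lambda$, that $\mathbb E_{q_M}g\ge\tau$, and that $t_M(\mathbb E_{q_M}g-\tau)=0$. Hence $D(q_M\|\pi)=\max G_M$.

These maxima decrease to a limit $G_\infty\ge\sup G$. The sets $\{t\ge0,\ G_M\ge G_\infty\}$ are nonempty, compact and nested, so they have a common point. Since $G_M\downarrow G$, we have $G\ge G_\infty$ at that point. Thus $\max G=G_\infty=\lim D(q_M\|\pi)$.

To make the constraint strict, mix $q_M$ with an arbitrarily small amount of a law on $\{0,\dots,M\}$ that has mean $\lambda$ and $\mathbb Eg>\tau$. Such a law exists because $(\lambda,\tau)$ is interior. ∎

*Part (a).* Choose $t\ge0$, $s$ and $\eta>0$ with $G(t,s)-t\eta>\lambda R$. By Lemma 5.2(i), $S_\varphi(\theta_0)>\tau-\eta$ with probability tending to one.

Represent $Q$ by i.i.d. $\pi$ counts conditioned on their sum. The conditioning event has probability $e^{-o(m)}$. Chernoff's bound then gives

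$$Q(S_\varphi>\tau-\eta)\le e^{o(m)}e^{-mt(\tau-\eta)-sn}\big(\mathbb E_\pi e^{tg(N)+sN}\big)^m=e^{-m(G(t,s)-t\eta+o(1))}.$$

Now apply Lemma 5.3.

*Part (b).* By Lemma 5.4, choose $q$ with support $\{0,\dots,M\}$, mean $\lambda$, $\mathbb E_qg>\tau$ and $D(q\|\pi)<\lambda R$.

With probability tending to one, all row and column sums of the true table are $(\lambda+o(1))K$ uniformly, by binomial tail bounds. Then $e_c\to\lambda$ uniformly. Lemma 5.2(i), the continuity of $\varphi$ on $(0,\infty)$ and its polynomial growth show that both $S_\varphi(\theta_0)$ and $\tilde S_\varphi(\theta_0)$ tend to $\tau$ in probability.

Condition on the template and the true window, and suppose the row sums $n_x$ are as above. For each $x$, choose a law $q^x$ on $\{0,\dots,M\}$ with mean $n_x/K$ and with all $Kq^x(k)$ integers, such that $q^x\to q$ uniformly in $x$. To do this, round $Kq(k)$ for $k\ge2$ and solve for the entries at $k=1$ and $k=0$.

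In a window disjoint from the true one, the rows of the table are independent. Row $x$ is distributed as $K$ i.i.d. $\pi$ counts conditioned to have sum $n_x$. By the lower bound on the size of a type class [7], its counts have empirical law $q^x$ with probability at least

$$(K+1)^{-(M+1)}e^{-KD(q^x\|\pi)}.$$

All rows do so with probability at least $e^{-m(D(q\|\pi)+o(1))}$.

Given this event, the rows are independent uniform rearrangements of bounded counts. By Hoeffding's inequality, with conditional probability at least $1/2$ all column sums are $(\lambda+o(1))K$. In that case both scores of the window equal $\mathbb E_qg+o(1)$.

A greedy selection gives at least $L/n^2-1$ windows that are disjoint from each other and from the true one. Their tables are conditionally independent. Since $D(q\|\pi)<\lambda R$, with probability tending to one at least one of them has both scores equal to $\mathbb E_qg+o(1)$. That window beats $\theta_0$. ∎

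### 5.5. Proofs of Theorems 4.1–4.3

*Theorem 4.1.* When $G(t,s)$ is finite, let $\pi_{t,s}(k)\propto\pi(k)e^{tg(k)+sk}$. Then

$$D(\mu\|\pi)-G(t,s)=D(\mu\|\pi_{t,s}).$$

Hence $C_\varphi\le C$. Since the supremum in (4) is attained, equality holds exactly when $\mu=\pi_{t,s}$ for some $t\ge0$ and $s$. We must have $t>0$, because $\mu$ is not Poisson. Finally, $\log(\mu(k)/\pi(k))=\varphi_\nu(k/\lambda)$ by (9). ∎

*Theorem 4.2.* (a) For $\alpha>1$ and $t>0$, we have $\mathbb E_\pi e^{tN^\alpha+sN}=\infty$. Also $\sup_sG(0,s)=0$.

(b) By (9), $\varphi_\nu$ grows at most linearly, while $k\log k$ grows faster. Apply Theorem 4.1.

(c) Let $\tilde\nu$ be the probability law proportional to $e^{-\lambda r}\nu(dr)$. Its $k$th moment is $w(k)/w(0)$, with $w$ as in (9) for $\ell=\lambda$. By Theorem 4.1, $C_\alpha=C$ exactly when these moments equal $\kappa^ke^{-tk^\alpha}$ for some $\kappa,t>0$. These are the moments of $\kappa e^{-\xi}$, and laws of bounded support are determined by their moments.

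For existence, fix $t>0$, reweight the law of $\kappa e^{-\xi}$ by $e^{\lambda r}$, and normalize. The mean of the resulting law is continuous in $\kappa$. It is at most $\kappa$, and it is at least $\kappa e^{-t}$ because the weight is increasing. So the mean equals one for some $\kappa$.

For distinct $\alpha,\alpha'\in(0,1)$, the sequences $1,k,k^\alpha,k^{\alpha'}$ are linearly independent. Together with (a), (b) and Theorem 4.1, this proves the remaining claims. ∎

*Theorem 4.3(a).* Write $x=N/\lambda$, which has mean one under every law $q$ in Lemma 5.4.

For the Shannon criterion, the constraint in that lemma gives $\mathbb E_q\psi(x)>\mathbb E_\mu\psi(x)\ge I$. By (8), $\liminf C_1\ge I$. On the other hand, $C_1\le C\le I$.

For $\alpha<1$, the constraint gives $\mathbb E_qx^\alpha<\mathbb E_\mu x^\alpha\le\int r^\alpha d\nu$. Jensen's inequality under the size-biased law $x\,q$ gives

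$$\mathbb E_q\psi(x)=\mathbb E_q\,x\log x\ge(\alpha-1)^{-1}\log\mathbb E_qx^\alpha\ge I_\alpha .$$

By (8), $\liminf C_\alpha\ge I_\alpha$.

Conversely, take $\beta>e^{I_\alpha}$ and $q=(1-1/\beta)\delta_0+\pi_{\lambda\beta}/\beta$. For large $\lambda$,

$$\mathbb E_qx^\alpha\le\beta^{\alpha-1}<\mathbb E_\mu x^\alpha,$$

because the right side tends to $\int r^\alpha d\nu$. Convexity gives $D(q\|\pi)\le\lambda\log\beta$. By (13), $C_\alpha\le\log\beta$. Let $\beta\downarrow e^{I_\alpha}$.

*Theorem 4.3(b).* Rescaling $g$ by a positive constant and adding an affine function do not change $C_\varphi$. We may therefore take $g(k)=k-k^\alpha$ for $\alpha<1$, and $g(k)=k\log k$ for Shannon. In both cases $g(0)=g(1)=0$.

Fix $t\ge0$, with $t\le1$ in the Shannon case, and put $y=e^{tg(2)}$. Then $e^{tg(k)}\le A^kk!$ for a constant $A$. As $\lambda\to0$,

$$\mathbb E_\mu g=\tfrac12\lambda^2\rho\,g(2)+O(\lambda^3),\qquad \mathbb E_\pi e^{tg}=1+\tfrac12\lambda^2(y-1)+O(\lambda^3). \tag{14}$$

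Thus

$$G(t,0)=\tfrac12\lambda^2(\rho\log y-y+1)+O(\lambda^3).$$

For $\alpha<1$ we can choose $y=\rho$, which matches the expansion of $C$ in Lemma 5.1. For Shannon, $y=4^t$, and we can choose $y=\min(\rho,4)$. This proves all the lower bounds. Since $C_\varphi\le C$, only the upper bound for Shannon with $\rho>4$ remains.

In that case $G(t,s)=-\infty$ for $t>1$. Let $q$ be the mixed Poisson law obtained by replacing $r$ with $1+a(r-1)$, where $a=\sqrt{3/(\rho-1)}<1$. The new mixing law has mean one and second moment four. For $0\le t\le1$, (13), (14) and Lemma 5.1 give

$$G(t,s)\le\tfrac12\lambda^2\big[(\rho-4)\log4+\psi(4)\big]+O(\lambda^3)=\tfrac12\lambda^2(\rho\log4-3)+O(\lambda^3).$$

This proves (6).

*Theorem 4.3(c).* The criterion maximizes $S=\sum_cg(N_c)$ with $g(k)=k-k^\alpha\ge0$. For $\eta>0$, let $s_n=(1-\eta)\rho\,g(2)U$. By Lemma 5.2(ii), $S(\theta_0)\ge g(2)\,mF(2)>s_n$ with probability tending to one.

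Choose $t$ with $e^{tg(2)}=\rho$. Chernoff's bound and (14), with $\lambda_n$ in place of $\lambda$, give

$$Q(S>s_n)\le e\sqrt n\,\exp\{-U[\psi(\rho)-\eta\rho\log\rho+o(1)]\}.$$

Since $T_n\sim\psi(\rho)U$, Lemma 5.3 applies when $\eta$ is small. ∎

## 6. CONCLUSION

For translation of i.i.d. images with equiprobable bins and a bounded density ratio, we have found the sharp threshold for registration under an unknown joint law, for $K\to\infty$ with $K=o(n/\sqrt{\log n})$. When the number of pixels per cell has a finite positive limit, formula (4) predicts the global performance of each divergence criterion with known marginals, and formula (5) gives the best one. That divergence depends on the modalities and is never Shannon MI. The fingerprint criterion attains the optimal threshold without this knowledge, so no divergence parameter needs to be tuned.
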